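\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title[Reconstruction under Bi-invariant Metrics]{The Sequence Reconstruction of Long Permutations under Every Bi-invariant Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a permutation of $n$ letters is sent through several channels, each of which multiplies it by an error from a set $E\subseteq S_n$. Any $N(E)+1$ distinct outputs determine it, where $N(E)$ is the largest size of $E\cap E\pi$ over all non-identity permutations $\pi$. We prove that, if $n$ exceeds an absolute constant and $E$ is any union of conjugacy classes, then this maximum is attained at a transposition, a $3$-cycle or a double transposition. This covers balls of every radius in every bi-invariant metric. None of the three classes can be omitted, and the statement fails for $n=6$.

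For large $n$ we also find all maximizers when $E$ is a single class. For codes of minimum Hamming distance $d$ and any union of classes $E$, we show that some extremal pair of centers differs in a number of positions bounded in terms of $d$ alone.
\end{abstract}
\maketitle

\section{Introduction and Results}

Levenshtein's sequence reconstruction problem \cite{Lev} asks how many distinct noisy copies of a word are needed to identify it. Let the words be the elements of the symmetric group $S_n$, with identity $I_n$, and let the possible copies of $\sigma$ form the set $E\sigma$, where $E\subseteq S_n$. The answer is then $N(E)+1$, where
\[
\omega_E(\pi):=|E\cap E\pi|,\qquad N(E):=\max_{\pi\neq I_n}\omega_E(\pi).
\]
We call $E$ \emph{normal} if it is a union of conjugacy classes. If a metric on $S_n$ is invariant under multiplication on both sides, then every ball around $I_n$ is normal. Examples are the Hamming metric, the transposition metric and the word metric of any generating conjugacy class.

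These metrics have been studied one at a time. For the transposition metric, radii $1$ and $2$ were treated in \cite{KLS}, and a fixed radius with $n$ large in \cite{LS}. Other classes of involutions were considered in \cite{PS}. For the Hamming ball of radius $r$, Wang, Fu and Konstantinova \cite{WFK} showed that a transposition is extremal for $r=3,4$, and for $r\geq5$ when $n$ is large in terms of $r$. They conjectured that the last restriction is unnecessary. Abdollahi, Bagherian, Eskandari, Jafari, Khatami, Parvaresh and Sobhani \cite{A} proved this for $r=5,6,7$. They also expressed $N(E)$ for a Hamming ball as the maximum of a character sum over all classes moving at most $2r$ points.

The character sum of \cite{A} makes sense for any normal set. Our main result is that, for large $n$, it only ever has to be evaluated on three classes. Call $E$ \emph{degenerate} if $E\setminus\{I_n\}$ is one of $\varnothing$, $A_n\setminus\{I_n\}$, $S_n\setminus A_n$ and $S_n\setminus\{I_n\}$.

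\begin{thm}\label{main}
There is an absolute constant $n_0$ such that, for all $n\geq n_0$ and every normal set $E\subseteq S_n$,
\[
N(E)=\max\bigl\{\omega_E((1\,2)),\ \omega_E((1\,2\,3)),\ \omega_E((1\,2)(3\,4))\bigr\}.
\]
More precisely, if $\pi\neq I_n$ lies in none of these three classes, then
\[
\omega_E(\pi)\leq\max\bigl\{\omega_E((1\,2\,3)),\ \omega_E((1\,2)(3\,4))\bigr\},
\]
and the inequality is strict unless $E$ is degenerate.
\end{thm}

The constant $n_0$, which we do not compute, depends neither on the metric nor on the radius. If the transmitted permutation belongs to a code of minimum Hamming distance $d$, then only those $\pi$ that move at least $d$ points matter; see \cite{WK} for the case of Hamming balls. Here too a bounded list of classes suffices.

\begin{thm}\label{codes}
For every $d\geq2$ there is $D=D(d)$ with the following property. For all $n\geq d$ and every normal set $E\subseteq S_n$, the maximum of $\omega_E$ over the permutations moving at least $d$ points is attained at a permutation moving at most $D$ points.
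\end{thm}

For normal $E$, the number $\omega_E(\pi)$ counts the factorizations $\pi=\sigma\tau$ with $\sigma,\tau\in E$. Hence Theorem \ref{main} also locates the largest non-identity coefficient in the square of a class sum.

\begin{thm}\label{single}
Let $n$ exceed a suitable absolute constant, and let $\mathcal C\neq\{I_n\}$ be the class of $S_n$ with cycle lengths $\ell_1,\ell_2,\dots$, fixed points included.
\begin{itemize}
\item[(i)] If the list of lengths is one of $(2^k)$, $(3^k)$, $(4^k)$, $(5^k)$, $(3^k,1)$ and $(4^k,1)$, then $N(\mathcal C)$ is attained exactly at the double transpositions.
\item[(ii)] Otherwise $N(\mathcal C)$ is attained exactly at the $3$-cycles, and
\[
N(\mathcal C)=\frac{3\,|\mathcal C|}{n(n-1)(n-2)}\Biggl(\sum_i\binom{\ell_i}{3}+\sum_{\ell_i>\ell_j}\ell_i\ell_j\Biggr).
\]
\end{itemize}
\end{thm}

We prove Theorem \ref{main} by comparing $\pi$ with a fixed mixture of $3$-cycles and double transpositions. By column orthogonality, such a comparison cannot hold for every irreducible character. It does hold when the Young diagram has a long row or column, as we deduce from results of Kerov and Olshanski \cite{KO}, Roichman \cite{Roi}, and F\'eray and \'Sniady \cite{FS}. These characters almost vanish on permutations without long cycles. So, after removing them from the indicator function of $E$, we are left with a function that is still essentially non-negative on such permutations, and this gives a lower bound for the contribution of the mixture. That bound is sufficient except where nearly all points lie in cycles of one length. There we use a direct count.

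\section{Preliminaries}

As in \cite{A}, permutations act on $[n]=\{1,\dots,n\}$ from the right, $M(\pi)$ is the set of points moved by $\pi$, and $T_r^n=\{\sigma:|M(\sigma)|\leq r\}$. We write $|\pi|$ for the least number of transpositions with product $\pi$. The classes other than the identity and the three in Theorem \ref{main} are those with $|\pi|\geq3$, and they move at least four points. Fixed points count as cycles, and $(n)_s=n(n-1)\cdots(n-s+1)$.

The letters $c,C$ denote positive constants that may change from line to line. These constants, the implied constants and the meaning of ``$n$ is large'' depend only on parameters declared to be fixed. They never depend on $E$ or on a partition $\lambda$.

For real functions on $S_n$ put $\ip fg=\sum_\sigma f(\sigma)g(\sigma)$ and $\|f\|^2=\ip ff$. Let $P_\pi f(\sigma)$ be the average of $f(\sigma\pi')$ over the conjugates $\pi'$ of $\pi$. The matrix $P_\pi$ is symmetric and stochastic. We write $P_3$ and $P_{22}$ when $\pi$ is a $3$-cycle or a double transposition. For normal $E$ the function $\omega_E$ is constant on classes, so
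\begin{equation}\label{quad}
\omega_E(\pi)=\ip{\one_E}{P_\pi\one_E}.
\end{equation}
The irreducible characters $\chi_\lambda$, $\lambda\vdash n$, form an orthogonal basis of the class functions, and
\[
P_\pi\chi_\lambda=\rho_\lambda(\pi)\chi_\lambda,\qquad \rho_\lambda(\pi):=\chi_\lambda(\pi)/\chi_\lambda(I_n).
\]
Expanding \eqref{quad} in this basis gives the character sum of \cite{A}. The same expansion is used for an isoperimetric problem in \cite{AEK}.

A \emph{mixture} is a convex combination $Q$ of matrices $P_\pi$. Its eigenvalue on $\chi_\lambda$ is denoted by $\widehat Q(\lambda)$. We let $h_Q(\sigma)$ be the probability that one step of the Markov chain $Q$ takes $\sigma$ to a conjugate of $\sigma$. Every non-negative class function $f$ satisfies
\begin{equation}\label{hold}
\ip f{Qf}\geq\sum_\sigma h_Q(\sigma)f(\sigma)^2.
\end{equation}

We will use the usual cut-and-join description of a product $\tau=\sigma\pi$. For $x\in M(\pi)$, let $t_x$ be the least positive integer with $x^{\sigma^{t_x}}\in M(\pi)$, and call this point $x^{\bar\sigma}$. The points $x,x^\sigma,\dots,x^{\sigma^{t_x-1}}$ form the \emph{arc} of $x$. Defining $\bar\tau$ in the same way from $\tau$, we get the same arcs, and $\bar\tau=\bar\sigma\pi$ on $M(\pi)$. The cycles of $\sigma$ that avoid $M(\pi)$ are cycles of $\tau$. The remaining cycle lengths of $\sigma$ and $\tau$ are the sums of the $t_x$ over the cycles of $\bar\sigma$ and $\bar\tau$, respectively.

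\begin{lem}\label{count}
Let $\sigma$ have cycle lengths $\ell_1,\ell_2,\dots$, and let $n_k$ be the number of points in its $k$-cycles. The numbers of $3$-cycles and of double transpositions $\pi$ for which $\sigma\pi$ is conjugate to $\sigma$ are, respectively,
\begin{align*}
\nu_3&=\sum_i\binom{\ell_i}3+\sum_{\ell_i>\ell_j}\ell_i\ell_j,\\
\nu_{22}&=\sum_i\binom{\ell_i}4+\sum_{\ell_i>\ell_j}\ell_i\ell_j(\ell_i-2+n_{\ell_i+\ell_j})
+\frac12\sum_{i<j,\ \ell_i=\ell_j}\ell_i^2(\ell_i-1+n_{2\ell_i}).
\end{align*}
\end{lem}
\begin{proof}
The permutations $\bar\sigma$ and $\bar\tau$ must have equally many cycles. On each set of three or four points in one cycle of $\sigma$, exactly one $\pi$ of the given type makes $\bar\tau$ a single cycle. This gives the binomial terms.

For a $3$-cycle, the only other case is $\bar\sigma=(x\,y)(z)$, $\bar\tau=(x\,z)(y)$. The cycle type is preserved if and only if $t_y=t_z$. Thus $y$ lies in a longer cycle than $z$, and $y,z$ determine $x$.

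For a double transposition, $\bar\sigma$ and $\bar\tau$ are distinct elements of one coset of the Klein four-group, and three cases remain.

First, both may be $3$-cycles, fixing $w$ and $y$ respectively. The condition is $t_y=t_w$. Choose $y$ and $w$ in cycles of lengths $\ell_i>\ell_j$. Then $y^{\bar\sigma}$ is determined, and the last point has $\ell_i-\ell_j-1$ possible positions.

Second, let $\bar\sigma=(x\,y)(z\,w)$ and $\bar\tau=(x\,z)(y\,w)$. The condition is that $t_y=t_z$ or $t_x=t_w$. The relabeling $x\leftrightarrow y$, $z\leftrightarrow w$ exchanges these equalities. They are exclusive for cycles of lengths $\ell_i>\ell_j$, giving $\ell_i\ell_j(\ell_j-1)$ choices. They are equivalent if $\ell_i=\ell_j$, giving $\ell_i^2(\ell_i-1)/2$ choices.

Third, let $\bar\sigma=(x\,y)(z)(w)$ and $\bar\tau=(z\,w)(x)(y)$. The condition is $\{t_x,t_y\}=\{t_z,t_w\}$. Given $z,w$ in cycles of lengths $\ell_i,\ell_j$, there are $n_{\ell_i+\ell_j}$ choices for $\{x,y\}$, or half as many if $\ell_i=\ell_j$. Adding the cases gives the formula.
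\end{proof}

Let $\ell(\sigma)$ be a length $k$ for which $n_k$ is largest, and let $m(\sigma)=n-n_{\ell(\sigma)}$. We have $\sum_{\ell_i>\ell_j}\ell_i\ell_j=(n^2-\sum_kn_k^2)/2$, and $k^3\leq27\binom k3$ for $k\geq3$. Therefore
\begin{equation}\label{nu}
n\,m(\sigma)\leq2\nu_3,\qquad \sum_i\ell_i^3\leq27\nu_3+4n.
\end{equation}

Finally, we recall four facts about characters. Let $\lambda'$ be the conjugate partition of $\lambda$, and put
\[
\alpha=\alpha(\lambda):=\max\{\lambda_1,\lambda_1'\}/n\ \geq\ n^{-1/2}.
\]
For the indices $i$ with $\lambda_i\geq i$, let $a_i=\lambda_i-i+\frac12$ and $b_i=\lambda_i'-i+\frac12$. Put $p_k=\sum_i(a_i^k-(-b_i)^k)$, so that $p_1=n$.

\begin{itemize}
\item[(F1)] (Kerov and Olshanski \cite{KO}; see \cite[\S4]{IO}.) If the non-trivial cycles of $\pi$ have lengths $k_1,\dots,k_j$ with sum $s$, then
\[
(n)_s\,\rho_\lambda(\pi)=p_{k_1}\cdots p_{k_j}+F(p_1,p_2,\dots).
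\]
The polynomial $F$ depends only on $k_1,\dots,k_j$, and it has degree less than $s$ when $p_k$ is given degree $k$.
\item[(F2)] (Roichman \cite{Roi}.) There are absolute constants $c_1\in(0,1)$ and $c_2>0$ such that, for $n\geq5$ and all $\lambda,\pi$, we have $|\rho_\lambda(\pi)|\leq\max\{\alpha,c_1\}^{c_2|M(\pi)|}$.
\item[(F3)] (F\'eray and \'Sniady \cite[Theorem 1]{FS}.) There is an absolute constant $c_3>1$ such that $|\rho_\lambda(\pi)|\leq(c_3\max\{\alpha,|\pi|/n\})^{|\pi|}$ for all $\lambda,\pi$.
\item[(F4)] (Murnaghan--Nakayama rule.) If $\sigma$ has a cycle longer than $\lambda_1+\lambda_1'-1$, then $\chi_\lambda(\sigma)=0$.
\end{itemize}

\section{Bounds for the Irreducible Characters of $S_n$}

In this section we compare $\rho_\lambda(\pi)$ with $\widehat P_3(\lambda)$, uniformly in $\lambda$ and $\pi$. Put $q_k=p_k/n^k$. The numbers $a_i/n$ and $b_i/n$ are positive, their sum is $1$, and the largest is $\alpha-1/(2n)$. The sum of their cubes is $q_3$. Hence
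\begin{equation}\label{q}
\begin{gathered}
\alpha^3/8\leq\bigl(\alpha-\tfrac1{2n}\bigr)^3\leq q_3\leq\alpha^2,\qquad q_2^2\leq q_3,\\
|q_k|\leq\alpha\quad(k\geq2),\qquad |q_k|\leq\alpha q_3\quad(k\geq4),
\end{gathered}
\end{equation}
where $q_2^2\leq q_3$ follows from the Cauchy--Schwarz inequality. Part (i) of the next lemma is the well-known asymptotic formula of Vershik and Kerov.

\begin{lem}\label{bounded}
Fix the non-trivial cycle lengths $k_1,\dots,k_j$ of $\pi$, and let $s$ be their sum. The following hold:
\begin{itemize}
\item[(i)] $\rho_\lambda(\pi)=q_{k_1}\cdots q_{k_j}+O(1/n)$.
\item[(ii)] If $|\pi|\geq3$, then $|\rho_\lambda(\pi)|\leq\alpha(q_3+O(1/n))$.
\item[(iii)] $|\rho_\lambda(\pi)|=1-s(1-\alpha)+O((1-\alpha)^2)$. For even $\pi$ this also holds without the absolute value.
\end{itemize}
\end{lem}
\begin{proof}
Part (i) follows from (F1), since $|q_k|\leq1$ and $n^s/(n)_s=1+O(1/n)$.

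Suppose $|\pi|\geq3$. Then $\pi$ has a cycle of length at least $4$, or a $3$-cycle and another non-trivial cycle, or three $2$-cycles. In each case \eqref{q} gives $|q_{k_1}\cdots q_{k_j}|\leq\alpha q_3$. A monomial of $F$ other than $p_1^{s-1}$ has degree at most $s-2$ or contains some $p_k$ with $k\geq2$. After division by $n^s$ it is therefore $O(\alpha/n)$. So, if $\kappa$ is the coefficient of $p_1^{s-1}$,
\[
\frac{(n)_s}{n^s}\rho_\lambda(\pi)=q_{k_1}\cdots q_{k_j}+\frac\kappa n+O(\alpha/n).
\]
For square diagrams $\alpha=n^{-1/2}$, and by (F3) and \eqref{q} all terms other than $\kappa/n$ are $O(n^{-3/2})$. Thus $\kappa=0$, which proves (ii).

For (iii), first let $\lambda_1=\alpha n=n-t$, where we may assume $t\geq1$. Then $a_1=n-t-\frac12$, and the remaining $a_i,b_i$ have sum $t+\frac12$. Comparing with the one-row partition $(n)$, we get for $k\geq2$
\[
q_k(\lambda)-q_k((n))=-kt/n+O(t^2/n^2),\qquad q_k((n))=1+O(1/n).
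\]
When we pass from $(n)$ to $\lambda$, the product $q_{k_1}\cdots q_{k_j}$ thus changes by $-st/n+O(t^2/n^2)$, and $F/n^s$ changes by $O(t/n^2)$. Hence $\rho_\lambda(\pi)=1-st/n+O(t^2/n^2)$. Now use $\rho_{\lambda'}(\pi)=\operatorname{sgn}(\pi)\rho_\lambda(\pi)$, and $|1-y|=1-y+O(y^2)$ for $y\geq0$.
\end{proof}

\begin{lem}\label{large}
For each fixed $J>0$ there is $s(J)$ such that, for large $n$, we have $|\rho_\lambda(\pi)|\leq\alpha^J$ for all $\lambda$ and all $\pi$ with $|M(\pi)|\geq s(J)$.
\end{lem}
\begin{proof}
Put $s=|M(\pi)|$ and $\varepsilon=c_3^{-2}$, and choose $\theta\in(0,1]$ with $c_1\leq\varepsilon^\theta$. If $\alpha\geq\varepsilon$, then (F2) gives the bound $\alpha^{\theta c_2s}$. If $\alpha<\varepsilon$ and $|\pi|\leq\sqrt n$, then (F3) gives $(c_3\alpha)^{|\pi|}\leq\alpha^{|\pi|/2}\leq\alpha^{s/4}$. In the remaining case (F2) gives $\max\{\varepsilon,c_1\}^{c_2\sqrt n}\leq n^{-J}\leq\alpha^J$.
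\end{proof}

\begin{lem}\label{uniform}
There is an absolute constant $C$ such that, for large $n$, all $\lambda$ and all $\pi$ with $|\pi|\geq3$,
\[
|\rho_\lambda(\pi)|\leq\alpha\bigl(\widehat P_3(\lambda)+C/n\bigr),\qquad
|\rho_\lambda(\pi)|\leq1-4(1-\alpha)+C(1-\alpha)^2.
\]
\end{lem}
\begin{proof}
We have $\widehat P_3(\lambda)=q_3+O(1/n)\geq\alpha^3-O(1/n)$. If $|M(\pi)|\geq s(4)$, both bounds follow from Lemma \ref{large}. For the finitely many other cycle types, apply Lemma \ref{bounded} and recall that $|M(\pi)|\geq4$.
\end{proof}

\section{Permutations with Short Cycles and Reconstruction for Codes}

In this section we prove four lemmas that are needed for both Theorem \ref{main} and Theorem \ref{codes}, and then deduce the latter. Fix $\gamma\in(0,1/4]$ and an integer $B\geq3$, and put $L=n^{1-\gamma}$. Let $X(y)$ be the set of permutations whose cycles all have length at most $y$. By the description in terms of arcs, if $\sigma\in X(y)$ and $\pi\neq I_n$, then $\sigma\pi\in X(|M(\pi)|\,y)$.

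Call $\lambda$ \emph{high} if $\alpha\geq n^{-\gamma/9}$, and \emph{low} otherwise. Let $\Pi$ be the orthogonal projection of the class functions onto the span of the $\chi_\lambda$ with $\lambda$ high. The two linear characters are those with $\alpha=1$.

\begin{lem}\label{uncert}
Fix $K>0$ and let $n$ be large. Every class function $g$ supported on $X(BL)$ satisfies $\|\Pi g\|\leq n^{-K}\|g\|$. Every class function $f$ satisfies $\|\one_{X(BL)}\Pi f\|\leq n^{-K}\|f\|$.
\end{lem}
\begin{proof}
Define a matrix $T$ as follows. If $\pi$ is a $3$-cycle and at least two points of $M(\pi)$ lie in one cycle of $\sigma$, put $T(\sigma,\sigma\pi)=P_3(\sigma,\sigma\pi)$. All other entries are zero. If the three points lie in different cycles of $\sigma$, then they lie in one cycle of $\sigma\pi$. Hence $P_3\leq T+T^{\mathsf T}$ entrywise.

The submatrix of $T$ on $X(y)\times X(y)$ has row sums at most $3y/n$ and column sums at most $1$. By Schur's test, the corresponding submatrix of $P_3$ has norm at most $2\sqrt{3y/n}$. For fixed $k$, the functions $g,P_3g,\dots,P_3^kg$ are supported on $X(3^kBL)$, so
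\[
\|P_3^kg\|=O(n^{-k\gamma/2})\|g\|.
\]
For high $\lambda$, Lemma \ref{bounded}(i) and \eqref{q} give $\widehat P_3(\lambda)\geq n^{-\gamma/3}/9$. Therefore
\[
\|\Pi g\|\leq(9n^{\gamma/3})^k\|P_3^kg\|=O(n^{-k\gamma/6})\|g\|.
\]
Take $k>6K/\gamma$. The second assertion follows by taking adjoints.
\end{proof}

Call a mixture $Q$ \emph{admissible} if it involves only non-identity even classes moving at most $B$ points, and $\widehat Q(\lambda)\geq1/n$ whenever $\alpha\geq n^{-\gamma}/2$.

\begin{lem}\label{pos}
Let $Q$ be admissible, and let $w$ be a class function that is non-negative on $X(BL)$. Then
\[
\ip w{Qw}\geq\frac1n\sum_{\sigma\notin X(L)}w(\sigma)^2+\sum_{\sigma\in X(L)}h_Q(\sigma)w(\sigma)^2.
\]
Moreover, replacing $w$ by zero on a subset of $X(L)$ does not increase $\ip w{Qw}$.
\end{lem}
\begin{proof}
Every term $w(\sigma)Q(\sigma,\tau)w(\tau)$ with $\sigma$ or $\tau$ in $X(L)$ is non-negative. This proves the last assertion. It also shows that $\ip w{Qw}\geq\ip{w_1}{Qw_1}+\ip{w_2}{Qw_2}$, where $w_2=w\one_{X(L)}$ and $w_1=w-w_2$. By (F4), $w_1$ is orthogonal to every $\chi_\lambda$ with $\alpha<n^{-\gamma}/2$. Hence $\ip{w_1}{Qw_1}\geq\|w_1\|^2/n$. Apply \eqref{hold} to $w_2$.
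\end{proof}

Given an admissible $Q$, a permutation $\pi$ and a normal set $E$, put
\[
\Delta(E)=\ip{\one_E}{(Q-P_\pi)\one_E}.
\]
By \eqref{quad}, if $\Delta(E)\geq0$, then $\omega_E(\pi)\leq\omega_E(\kappa)$ for some $\kappa$ whose class occurs in $Q$. The same holds with strict inequalities. Let $e_0$ and $e_1$ be the proportions of the even and the odd permutations that lie in $E$. The component of $\one_E$ orthogonal to the linear characters has squared norm
\[
V(E)=\frac{n!}2\bigl(e_0(1-e_0)+e_1(1-e_1)\bigr).
\]

\begin{lem}\label{dens}
Either $\Delta(E)>0$, or there is a normal set $E'$ such that $\Delta(E')=\Delta(E)$, $V(E')\geq|E'|/10$, and $E'$ is degenerate if and only if $E$ is.
\end{lem}
\begin{proof}
If $\pi$ is even, then $Q-P_\pi$ acts separately on the two cosets of $A_n$ and annihilates their indicator functions. So we may complement $E$ within either coset and arrange that $e_0,e_1\leq1/2$.

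If $\pi$ is odd, we may still complement $E$ in $S_n$, so assume $e_0+e_1\leq1$. If $e_0,e_1\leq9/10$, then $V(E)\geq|E|/10$. Otherwise one of them exceeds $9/10$ and the other is less than $1/10$. Then $\omega_E(\pi)\leq\frac2{10}\cdot\frac{n!}2$, while $\omega_E(\kappa)\geq\frac8{10}\cdot\frac{n!}2$ for every even $\kappa$. Thus $\Delta(E)>0$.
\end{proof}

\begin{lem}\label{split}
Fix $K>0$ and let $n$ be large. Suppose that
\begin{equation}\label{gap}
\widehat Q(\lambda)-\rho_\lambda(\pi)\geq\frac1{4n}\quad\text{for all high $\lambda$ with $\alpha<1$.}
\end{equation}
Then for each normal set $E$ there are class functions $u,v$ such that $u=\one_E$ on $X(BL)$, $\|u\|^2\leq4|E|$, $\|\Pi u\|^2\leq n^{-2K}|E|$, and
\begin{align}
\Delta(E)&\geq\frac{\|v\|^2}{4n}+\ip u{(Q-P_\pi)u}-O(n^{-K}|E|),\label{split1}\\
\|u\|^2+\|v\|^2&\geq V(E)-O(n^{-K}|E|).\label{split2}
\end{align}
\end{lem}
\begin{proof}
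Let $f=\one_E$ and $u_0=f-\Pi f$. Let $v$ be the projection of $f$ onto the span of the high non-linear characters. The linear characters contribute a non-negative amount to $\Delta(E)$, because $\widehat Q=1$ on them. Hence \eqref{split1} and \eqref{split2} hold for $u_0$ without error terms. Put $u=u_0+\one_{X(BL)}\Pi f$. Then $u=f$ on $X(BL)$, and $\|u-u_0\|\leq n^{-K}\|f\|$ by Lemma \ref{uncert}. Since $\Pi u_0=0$ and $Q-P_\pi$ has norm at most $2$, all the assertions follow.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{codes}}:
Fix $d$. By increasing $D$, we may assume that $n$ is large. Take $\gamma=1/(4d)$, $B=3d$ and $K=4d+3$. Let $\kappa_0$ be a product of $d$ disjoint $3$-cycles, and let $Q'$ be the average of $P_\kappa$ over the even classes with $d\leq|M(\kappa)|\leq3d$. Put
\[
Q=(1-1/n)P_{\kappa_0}+Q'/n.
\]
By Lemma \ref{bounded}(i), $\widehat Q(\lambda)=q_3^d+O(1/n)$. If $\alpha\geq n^{-\gamma}/2$, then \eqref{q} gives $\widehat Q(\lambda)\geq\frac12\,8^{-d}\alpha^{3d}\geq cn^{-3/4}$. So $Q$ is admissible.

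By Lemma \ref{bounded}(iii), there is $\varepsilon\in(0,1)$ such that $\alpha\geq1-\varepsilon$ implies
\[
\widehat Q(\lambda)\geq1-(3d+1)(1-\alpha),\qquad \alpha^{3d+3}\leq1-(3d+2)(1-\alpha).
\]
Choose $J\geq\max\{3d+3,\,9K/\gamma\}$ with $(1-\varepsilon)^{J-3d}\leq\frac14\,8^{-d}$. It suffices to show that $\Delta(E)\geq0$ whenever $|M(\pi)|\geq\max\{d,s(J)\}$.

For such $\pi$ we have $|\rho_\lambda(\pi)|\leq\alpha^J$. For high $\lambda$, the difference $\widehat Q(\lambda)-\rho_\lambda(\pi)$ is at least $1-\alpha$ if $\alpha\geq1-\varepsilon$, and at least $\frac14\,8^{-d}\alpha^{3d}$ otherwise. So \eqref{gap} holds. For low $\lambda$ we have $|\rho_\lambda(\pi)|\leq n^{-K}$. The function $u$ of Lemma \ref{split} therefore satisfies $\ip u{P_\pi u}=O(n^{-K}|E|)$.

Let $Z=\{\sigma:|M(\sigma)|<d/2\}$. Then $Z\subseteq X(L)$ and $|Z|\leq n^d$. We claim that $h_Q(\sigma)\geq n^{-3d-2}$ for $\sigma\notin Z$. Such a $\sigma$ has a conjugate at Hamming distance at least $d$. Indeed, if $|M(\sigma)|\leq n/2$, take a conjugate with disjoint support. Otherwise take a random conjugate, which agrees with $\sigma$ at a given point of $M(\sigma)$ with probability at most $1/(n-1)$. Conjugation by a transposition changes a permutation in at most four positions, so some conjugate $\sigma'$ is at distance between $d$ and $d+3\leq3d$ from $\sigma$. The class of $\sigma^{-1}\sigma'$ occurs in $Q$ with weight at least $c/n$ and has at most $n^{3d}$ elements. This proves the claim.

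Lemmas \ref{pos} and \ref{split} now give
\[
\Delta(E)\geq n^{-3d-2}\bigl(V(E)-|E\cap Z|\bigr)-O(n^{-4d-3}|E|).
\]
By Lemma \ref{dens} we may assume $V(E)\geq|E|/10$. If $E\subseteq Z$, then $\omega_E(\pi)=0$ and $\Delta(E)\geq0$. If $|E|\geq20n^d$, then $V(E)-|E\cap Z|\geq|E|/20$. In the remaining case $V(E)\geq|E|-1/2$ and $|E\cap Z|\leq|E|-1$, so $V(E)-|E\cap Z|\geq1/2\geq|E|/(40n^d)$. In the last two cases $\Delta(E)>0$ for large $n$.
\qed

\section{The Value of $N(E)$ for Normal Sets}

In this section $\gamma=1/4$ and $B=4$. Thus $L=n^{3/4}$, and $\lambda$ is high if $\alpha\geq n^{-1/36}$. We first choose the mixture.

\begin{lem}\label{mix}
There is an absolute constant $\eta\in(0,1/2]$ such that, for large $n$, the mixture $Q=(1-\eta)P_3+\eta P_{22}$ is admissible, and every $\pi$ with $|\pi|\geq3$ satisfies \eqref{gap} and
\begin{equation}\label{low}
\rho_\lambda(\pi)\leq n^{-1/36}\bigl(2\widehat Q(\lambda)+C/n\bigr)\quad\text{for all low }\lambda.
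\end{equation}
\end{lem}
\begin{proof}
For any $\eta\in(0,1/2]$, Lemma \ref{bounded} gives
\[
\widehat Q(\lambda)\geq(1-\eta)q_3-O(1/n),\qquad
\widehat Q(\lambda)\geq1-\tfrac72(1-\alpha)-O((1-\alpha)^2),
\]
with absolute implied constants. The first bound and \eqref{q} show that $Q$ is admissible. It also gives $\widehat P_3(\lambda)\leq2\widehat Q(\lambda)+O(1/n)$, so \eqref{low} follows from Lemma \ref{uniform}.

By the second bound and Lemma \ref{uniform}, there is an absolute $\varepsilon\in(0,1)$ such that $\widehat Q(\lambda)-\rho_\lambda(\pi)\geq(1-\alpha)/4$ whenever $\alpha\geq1-\varepsilon$. Take $\eta=\varepsilon/2$. If $\lambda$ is high and $\alpha<1-\varepsilon$, then
\[
\widehat Q(\lambda)-\rho_\lambda(\pi)\geq\varepsilon q_3/2-O(1/n)\geq cn^{-1/12}.
\]
This proves \eqref{gap}.
\end{proof}

From now on $Q$ is this mixture. For $\sigma$ with cycle lengths $\ell_i$, define
\[
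\beta(\sigma)=\frac{m(\sigma)}{n^2}+\sum_i\frac{\ell_i^3}{n^3}\ \geq\ \frac1{n^2}.
\]

\begin{lem}\label{beta}
For large $n$ and all $\sigma\neq I_n$, we have $h_Q(\sigma)\geq c\beta(\sigma)$.
\end{lem}
\begin{proof}
We have $h_Q(\sigma)\geq c(\nu_3/n^3+\nu_{22}/n^4)$. If $m(\sigma)\geq1$ or $\ell(\sigma)\geq3$, then $\nu_3\geq n/3$, and \eqref{nu} gives $n^3\beta(\sigma)\leq C\nu_3$. Otherwise all cycles have length $2$. Then $\beta(\sigma)=4/n^2$ and $\nu_{22}=2\binom{n/2}2$.
\end{proof}

When $\beta(\sigma)$ is much smaller than $1/n$, this bound cannot absorb the term $C/n$ in \eqref{low}. The next lemma deals with such permutations. Put
\[
\delta=2n^{-1/50},\qquad \cR'=\{\sigma\in X(L):m(\sigma)\leq\delta n\}.
\]

\begin{lem}\label{forest}
Fix the non-trivial cycle lengths of $\pi$, with $|\pi|\geq3$. For large $n$ and every $Y\subseteq\cR'$,
\[
\ip{\one_Y}{P_\pi\one_Y}\leq C\sqrt\delta\sum_{\sigma\in Y}\beta(\sigma).
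\]
\end{lem}
\begin{proof}
Assume that $M(\pi)=[s]$, where $s\geq4$. An injection $\phi:[s]\to[n]$ transports $\pi$ to a conjugate $\pi_\phi$. The left side is $1/(n)_s$ times the number of triples $(\sigma,\phi,\tau)$ with $\sigma,\tau\in Y$ and $\tau=\sigma\pi_\phi$. In such a triple, the common cycles of $\sigma$ and $\tau$ cover all but at most $sL$ points. Hence $\ell(\sigma)=\ell(\tau)=:\ell$.

Use $\phi$ to regard $\bar\sigma$ and $\bar\tau=\bar\sigma\pi$ as permutations of $[s]$. Form a bipartite multigraph $G$ whose left vertices are the cycles of $\bar\sigma$ and whose right vertices are the cycles of $\bar\tau$. Each $x\in[s]$ is an edge joining the two cycles that contain it, and has weight $t_x\geq1$. The \emph{length} of a vertex is the sum of the weights of its edges. This is the length of the corresponding cycle of $\sigma$ or $\tau$. Call the vertex \emph{regular} if its length is $\ell$.

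The \emph{pattern} of the triple consists of $\bar\sigma$, $\bar\tau$ and the set of regular vertices. There are boundedly many patterns, so it suffices to show that each pattern that occurs is \emph{rare} in the following sense. Either every $\sigma\in Y$ begins $O(\sqrt\delta\,\beta(\sigma)n^s)$ triples with this pattern, or every $\tau\in Y$ ends $O(\sqrt\delta\,\beta(\tau)n^s)$ of them. Left and right play symmetric roles, with $\pi$ replaced by $\pi^{-1}$.

Given $\sigma$, let $z_k=\sum_i(\ell_i/n)^k$, and let $z_k^*$ be the same sum over the cycles with $\ell_i\neq\ell$. At a left vertex of degree $k$, the values of $\phi$ can be chosen in at most $n^kz_k$ ways, and in at most $n^kz_k^*$ ways if the vertex is irregular. Write $\beta=\beta(\sigma)$. From $\ell_i/n\leq\delta$ and the Cauchy--Schwarz inequality we get
\begin{gather*}
z_1=1,\qquad z_2\leq\min\{\delta,\sqrt\beta\},\qquad z_3\leq\min\{\delta,\beta\},\qquad z_k\leq\delta\beta\quad(k\geq4),\\
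z_1^*\leq\delta,\qquad z_2^*\leq\sqrt{\delta\beta}.
\end{gather*}
Let $e=|\bar\sigma|$, which is the sum of $\deg-1$ over the left vertices, and let $e'=|\bar\tau|$. We call these the \emph{excesses} of the two sides. Multiplying the bounds over the left vertices shows that the pattern is rare if $e\geq3$. It is also rare if $e=2$ and some left vertex of degree at most $2$ is irregular. By symmetry we may therefore assume the following:
\begin{itemize}
\item[$(*)$] $e,e'\leq2$, and on a side of excess $2$ every vertex of degree at most $2$ is regular.
\end{itemize}

Since $\pi=\bar\sigma^{-1}\bar\tau$, we have $3\leq|\pi|\leq e+e'\leq4$ and $|\pi|\equiv e+e'\pmod2$. So $e+e'=|\pi|$, and $G$ has $s$ edges and $2s-|\pi|$ vertices. The edge set of a component of $G$ is a union of cycles of $\pi$. Thus every component has at least two edges, and there are at most $s-|\pi|$ components. It follows that $G$ is a forest. Also, every leaf is strictly shorter than its neighbor, so a leaf and its neighbor are never both regular.

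Suppose that an irregular vertex of degree $3$, say on the left, is adjacent to two regular leaves. Two of its three arcs then have length $\ell$. Given $\sigma$, the three values of $\phi$ at this vertex are determined by one of them, and can be chosen in at most $m(\sigma)$ ways. The pattern is rare, because $m(\sigma)n^{s-3}\leq\beta(\sigma)n^{s-1}$. Assume from now on that there is no such vertex.

If $e=e'=2$, then by $(*)$ every leaf is regular. Its neighbor is therefore irregular and has degree $3$. By our last assumption, different leaves have different neighbors. This is impossible, since a non-empty forest without isolated vertices has more leaves than vertices of degree $3$.

Up to symmetry, the remaining case is $e=2$, $e'=1$. The right side consists of one vertex $a$ of degree $2$ and $s-2$ leaves. By $(*)$ at most one left vertex is irregular, so $a$ has a regular neighbor $b$.

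We claim that at least two right vertices are irregular. If all left vertices are regular, then all $s-2\geq2$ right leaves are irregular. Otherwise the left side consists of one irregular vertex of degree $3$ together with regular leaves. Then $b$ is a leaf, so $a$ is irregular. Moreover, the vertex of degree $3$ is adjacent to at least two leaves, and they are not both regular. This proves the claim.

Now let $\tau$ be given, and choose one value of $\phi$ at each of the $s-1$ right vertices. By the claim there are at most $m(\tau)^2n^{s-3}$ choices. They determine the weights of the edges at the right leaves. Every edge at $b$ other than $ab$ ends at a right leaf, and $b$ has length $\ell$. So the weight of $ab$ is determined, and with it the second value of $\phi$ at $a$. Since $m(\tau)^2n^{s-3}\leq\delta\beta(\tau)n^s$, the pattern is rare.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}}:
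Let $|\pi|\geq3$. We show that $\Delta(E)\geq0$, with strict inequality if $E$ is not degenerate. By Lemma \ref{dens} we may assume $V(E)\geq|E|/10$. A degenerate set has $V(E)\leq1$, so in that case $E\subseteq\{I_n\}$ and $\Delta(E)=0$. Let $E$ be non-degenerate. It contains a non-trivial class, and hence $|E|\geq n-1$.

Apply Lemma \ref{split} with $K=3$, and put $H=\ip u{Qu}$. By Lemmas \ref{pos} and \ref{beta}, $H\geq0$ and
\begin{equation}\label{H}
\frac{\|u\|^2}{n^2}\leq CH+\frac1{n^2},\qquad
\sum_{\sigma\in E\cap\cR'}\beta(\sigma)\leq CH+\frac1{n^2}.
\end{equation}
The terms $1/n^2$ account for the identity. We claim that
\begin{equation}\label{claim}
\ip u{P_\pi u}\leq\frac H2+\frac1{n^2}+O(n^{-3}|E|).
\end{equation}

If $|M(\pi)|\geq s(108)$, then Lemma \ref{large} gives $|\rho_\lambda(\pi)|\leq n^{-3}$ for all low $\lambda$. Hence $\ip u{P_\pi u}\leq n^{-3}\|u\|^2+\|\Pi u\|^2$, and \eqref{claim} holds.

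Now let $s=|M(\pi)|<s(108)$. There are finitely many such cycle types, so the constants below are absolute. Put
\[
\cR=\{\sigma:\beta(\sigma)\leq n^{-51/50}\}.
\]
This normal set contains $I_n$. If $\sigma\in\cR$, then $m(\sigma)\leq n^{49/50}$ and $\sigma\in X(n^{2/3})$. For any conjugate $\pi'$ of $\pi$, it follows that $\sigma\pi'\in X(sn^{2/3})$ and $m(\sigma\pi')\leq n^{49/50}+sn^{2/3}$. So both $\sigma$ and $\sigma\pi'$ lie in $\cR'$, where $u=\one_E$.

Let $w=u-\one_{E\cap\cR}$, which is $u$ replaced by zero on $\cR$. The difference $\ip u{P_\pi u}-\ip w{P_\pi w}$ is a sum over pairs with a member in $\cR$. By Lemma \ref{forest} and \eqref{H},
\begin{equation}\label{part1}
\ip u{P_\pi u}-\ip w{P_\pi w}\leq\ip{\one_{E\cap\cR'}}{P_\pi\one_{E\cap\cR'}}\leq C\sqrt\delta\,(H+n^{-2}).
\end{equation}

Lemma \ref{uncert} applies to $\one_{E\cap\cR}$, so $\|\Pi w\|^2\leq4n^{-6}|E|$. Expand $w$ in characters. For low $\lambda$ use \eqref{low}, and for high $\lambda$ use only that both sides of \eqref{low} are bounded. This gives
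\[
\ip w{P_\pi w}\leq n^{-1/36}\Bigl(2\ip w{Qw}+\frac Cn\|w\|^2\Bigr)+O(n^{-3}|E|).
\]
Since $w$ vanishes on $\cR$, Lemmas \ref{pos} and \ref{beta} show that
\[
cn^{-51/50}\|w\|^2\leq\ip w{Qw}\leq H.
\]
Consequently
\begin{equation}\label{part2}
\ip w{P_\pi w}\leq Cn^{1/50-1/36}H+O(n^{-3}|E|).
\end{equation}
For large $n$, \eqref{part1} and \eqref{part2} imply \eqref{claim}.

Finally, \eqref{split1}, \eqref{claim}, \eqref{H} and \eqref{split2} give
\begin{align*}
\Delta(E)&\geq\frac{\|v\|^2}{4n}+\frac H2-\frac1{n^2}-O(n^{-3}|E|)\\
&\geq\frac{c\,V(E)-C}{n^2}-O(n^{-3}|E|).
\end{align*}
Since $V(E)\geq|E|/10$ and $|E|\geq n-1$, this is positive once $n$ exceeds an absolute constant.
\qed

\section{Single Classes and Hamming Balls}

For a particular normal set, it only remains to compare three numbers. We do this for two families.

\medskip
\noindent\textbf{Proof of Theorem \ref{single}}:
For large $n$ the class $\mathcal C$ is not degenerate, and $\omega_{\mathcal C}$ vanishes on odd permutations. By \eqref{quad} and Lemma \ref{count},
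\[
\omega_{\mathcal C}((1\,2\,3))=\frac{3\nu_3|\mathcal C|}{(n)_3},\qquad
\omega_{\mathcal C}((1\,2)(3\,4))=\frac{8\nu_{22}|\mathcal C|}{(n)_4}.
\]
In view of the strict inequality in Theorem \ref{main}, we need only find the sign of $\Gamma=3(n-3)\nu_3-8\nu_{22}$.

Write $\nu_3=U+W$, where $U=\sum_i\binom{\ell_i}3$ and $W=\sum_{k<k'}n_kn_{k'}$. Then $\sum_i\binom{\ell_i}4\leq nU/4$. The terms of $\nu_{22}$ that contain a factor $n_{\ell_i+\ell_j}$ or $n_{2\ell_i}$ add up to at most
\[
\sum_{k<k'}n_kn_{k'}n_{k+k'}+\frac14\sum_kn_k^2n_{2k}\leq\frac13\Bigl(\sum_kn_k\Bigr)W=\frac{nW}3.
\]
The remaining terms add up to at most $n\sum_i\ell_i^2\leq n(n\sum_i\ell_i^3)^{1/2}$. By \eqref{nu},
\[
\Gamma\geq(n/3-9)\nu_3-8n\sqrt{n(27\nu_3+4n)}.
\]
So there is an absolute constant $C_0$ such that $\Gamma>0$ whenever $\nu_3\geq C_0n$ and $n$ is large.

If $\nu_3<C_0n$, then \eqref{nu} shows that $m=m(\sigma)$ and $\ell=\ell(\sigma)$ are bounded for $\sigma\in\mathcal C$. Lemma \ref{count} now gives
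\[
\nu_3=\Bigl(\frac{(\ell-1)(\ell-2)}6+m\Bigr)n+O(1),\qquad
\nu_{22}=\frac{\ell-1+n_{2\ell}}4\,n^2+O(n),
\]
and hence
\[
\frac\Gamma{n^2}=\frac{(\ell-1)(\ell-6)}2+(3m-2n_{2\ell})+O(1/n).
\]
The first term equals $0,-2,-3,-3,-2,0$ for $\ell=1,\dots,6$, and is positive for $\ell\geq7$. If $\ell=1$, the second term is at least $m>0$. If $\ell\geq2$, it is $0$ for $m=0$, it is $3$ for $m=1$, and it is at least $4$ for $m\geq2$. So the sum of the two terms is negative for $(2^k)$, $(3^k)$, $(4^k)$ and $(5^k)$, zero for $(6^k)$, $(3^k,1)$ and $(4^k,1)$, and a positive integer otherwise. In the three borderline cases Lemma \ref{count} gives the following exact values.
\[
\begin{array}{c|ccc}
 &\nu_3&\nu_{22}&\Gamma\\ \hline
(6^k)&20k&45k^2-30k&60k\\
(3^k,1)&4k&(9k^2-3k)/2&-12k\\
(4^k,1)&8k&12k^2-3k&-24k
\end{array}
\]
Thus $\Gamma<0$ for the six listed families, and $\Gamma>0$ for all other classes.
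\qed

\medskip
For Hamming balls, we obtain the conjecture of \cite{WFK} with a threshold that does not depend on the radius.

\begin{cor}
If $n\geq n_0$ and $5\leq r\leq n$, then $N(T_r^n)$ is attained at a transposition.
\end{cor}
\begin{proof}
The case $r=5$ is in \cite{A}, so let $r\geq6$. Fix $\sigma\in T_r^n$, and say that $\pi$ \emph{escapes} if $\sigma\pi\notin T_r^n$. By Theorem \ref{main} and \eqref{quad}, it suffices to show that a random $3$-cycle and a random double transposition are at least as likely to escape as a random transposition.

If $\sigma$ fixes one or both of $a,b$, then multiplication by $(a\,b)$ raises $|M(\sigma)|$ by one or two, respectively. If $\sigma$ maps one of $a,b$ to the other, it lowers $|M(\sigma)|$. Otherwise $(a\,b)$ is \emph{neutral}. So we may assume $|M(\sigma)|\in\{r-1,r\}$.

A $3$-cycle $(a\,b\,c)$ escapes if $\sigma$ fixes at least two of its points, which settles the case $|M(\sigma)|=r-1$. If $|M(\sigma)|=r$, then all but $3r(n-r)$ of the ordered triples containing a fixed point of $\sigma$ escape. This loss is covered by the $r(r-1)(n-r)$ triples in which only $c$ is fixed.

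For disjoint transpositions $t,t'$ the changes in $|M(\sigma)|$ add. If $t$ escapes, then $j\geq r-1\geq5$ points of $M(\sigma)$ lie outside $M(t)$, and at most $j\leq\frac12\binom j2$ transpositions on them are lowering. So there are at least as many neutral $t'$ as lowering $t'$. The product $tt'$ escapes if $t$ escapes and $t'$ is not lowering, and also if $t$ is neutral and $t'$ escapes. Hence there are at least as many ordered pairs with $tt'$ escaping as with $t$ escaping.
\end{proof}

\begin{rem}
None of the three classes in Theorem \ref{main} can be omitted. For $3$-cycles and double transpositions this follows from Theorem \ref{single}. For transpositions it follows from the polynomials computed for $T_5^n$ in \cite{A}.

Some restriction on $n$ is also necessary. If $E$ is the class of transpositions, then $N(E)=3$ is attained only at $3$-cycles. Applying an outer automorphism of $S_6$, we see that for the class $(2^3)$ of $S_6$ the maximum is attained only on the class $(3^2)$. We do not know whether Theorem \ref{main} holds with $n_0=7$.
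\end{rem}

\end{document}
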